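# Offline RL with Observation Histories: Safe Summaries Need a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) can stitch two trajectories together only where it treats their situations as the same. Under partial observability, this calls for a summary of the observation history. Hong, Dragan and Levine (2023) build one from a bisimulation metric and bound the sample complexity by its number of cells. Bisimulation seems wasteful, since polynomially many cells always suffice to preserve optimal values. We show that in the worst case no other criterion does much better. For every horizon $H$, we construct a three-action POMDP in which *every* summary smaller than a tower of exponentials of height $H-O(1)$ fails on some dataset. Nearly all of that dataset comes from a policy with return at least $0.99$, yet every consistent offline RL algorithm run on the summaries has limiting return at most $0.01$. Bisimulation needs height $H+O(1)$, so the height is tight. We then identify the cause of the tower. Doubly exponential size is sufficient and necessary for a pessimistic learner that discards rare transitions, and polynomial size suffices when the summary may depend on the behavior policy.

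## 1 Introduction

Offline RL improves on its data by joining the beginning of one trajectory to the continuation of another. In dialogue or visual navigation, the agent conditions on an observation history that never repeats, so there is nothing to join. The usual remedy is to group histories into cells and run offline RL as though the cells were states.

Hong et al. (2023) analyze this remedy. They state that pessimistic value iteration (PEVI) on a set $\mathcal Z$ of bisimulation clusters has suboptimality of order $\sqrt{C^*|\mathcal Z|H^3/N}$, plus a clustering error. Here $N$ is the sample size and $C^*$ measures coverage. The clustering criterion depends only on the environment, so one summary serves every behavior policy and every sample size.

The strength of such a bound rests on $|\mathcal Z|$, and Hong et al. note that bisimulation is only a sufficient condition. Much smaller summaries seem within reach. Approximate bisimulation can cost one exponential per time step, whereas rounding the optimal Q-values gives polynomially many cells for a fixed number of actions. The rounded summary works whenever every action is logged at every history (Hutter, 2014).

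We therefore ask: *How small can a summary be, if offline RL on it must compete with every policy that the data covers?*

The worst-case answer is a tower of exponentials of height $H\pm O(1)$. Our lower bound makes no structural demand on the summary. It need not be Markov, predict rewards or admit recursive updates, and it may be designed with full knowledge of the environment. Performance is measured only by expected return from the initial distribution. To our knowledge, this is the first non-elementary lower bound on the size of an arbitrary representation for offline RL.

We also give two ways around the bound. The table shows the worst-case sizes for four actions, coverage coefficient 2 and accuracy $1/(128H)$.

| The summary depends on | The learner | Number of cells |
|---|---|---|
| the environment | is consistent | tower of height $H\pm O(\log^*H)$ |
| the environment | is PEVI with a frequency cutoff | between $2^{2^{\Omega(H)}}$ and $2^{2^{O(H\log H)}}$ |
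| the environment and the behavior policy | solves the summarized MDP | polynomial in $H$ |

## 2 Related Work

**Offline RL.** In tabular MDPs, pessimism gives guarantees under coverage of a single policy (Jin et al., 2021; Rashidinejad et al., 2021). Liu et al. (2020) obtain such guarantees by discarding low-frequency state-action pairs, a device we use in Section 5. Realizable value functions do not make learning efficient (Foster et al., 2022; Jia et al., 2024). Under partial coverage, this remains true with $Q^*$-realizability and Bellman completeness (Liu et al., 2026). Those lower bounds exhibit one representation that is insufficient. Ours excludes all representations below a given size in one environment.

**POMDPs.** Zhang and Jiang (2025) and Jajoo (2026) prove hardness of off-policy evaluation with history-dependent target and behavior policies, respectively. They count samples, while we count cells and allow unlimited data.

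**Representation learning in RL.** Bisimulation metrics are due to Ferns et al. (2004), and their on-policy form to Castro (2020). Zang et al. (2023) study how missing transitions affect their estimation. The work closest to our question is extreme state aggregation (Hutter, 2014; Majeed and Hutter, 2021), which bounds the number of cells uniformly over all environments. It assumes a surrogate MDP in which every action is available in every cell. We show that removing this assumption raises the uniform bound from a polynomial to a tower.

**Techniques.** Our main lemma adapts one round of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), using the planting computation of Mossel et al. (2022). Park and Pham (2024) prove a deeper weighted statement of this kind. The summary in Theorem 3 is modeled on the sparse sampling tree of Kearns et al. (2002). The contrast between Theorems 1 and 3 resembles that between strong and weak graph regularity (Gowers, 1997; Frieze and Kannan, 1999). All proofs below are self-contained, apart from standard concentration and covering bounds.

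## 3 Preliminaries

We view a finite POMDP $M$ with horizon $H$ and $A\ge2$ actions as an MDP over its reachable histories $\tau=(o_1,a_1,\dots,o_h)$. Action $a$ yields a reward in $[0,1]$ with mean $r(\tau,a)$. It leads to a longer history $\tau'$ or to the terminal symbol $\bot$. Mean rewards sum to at most 1 along every trajectory. A policy $\pi$ has expected return $J(\pi)$ and visits $(\tau,a)$ with probability $d^\pi(\tau,a)$.

Data comes from a history-dependent behavior policy $\beta$, and we write $\mu=d^\beta$. For each step $h$, the dataset holds the step-$h$ transitions of $N$ fresh runs of $\beta$. A run that has already ended contributes nothing. The concentrability of $\pi$ is
$$C^\pi=\max_{\tau,a}\ d^\pi(\tau,a)/\mu(\tau,a).$$
We call $\pi$ *covered* if $C^\pi<\infty$, and write $C^*$ for the concentrability of an optimal policy.

**Summaries.** A summary is a map $\Phi$ that sends step-$h$ histories to a set $\mathcal Z_h$ of *cells* and leaves $\bot$ unchanged. Its size is $|\mathcal Z|=\sum_h|\mathcal Z_h|$. The learner sees the tuples $(\Phi(\tau),a,r,\Phi(\tau'))$ and outputs a policy $\hat\pi$ on cells. Summing occupancies over cells defines $\mu(z,a)$, $d^\pi(z,a)$ and a cell-level concentrability $C^\pi_\Phi\le C^\pi$.

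A pair is *logged* if its $\mu$-probability is positive. In the *summarized MDP* $\bar M$, a logged pair $(z,a)$ draws its reward and next cell from their conditional law in the data. An unlogged pair pays zero and terminates.

By induction on $h$, the policy $\mu(a\mid z)$ has occupancy $\mu(z,a)$ in $\bar M$. The learner's input is therefore distributed exactly as a dataset from the MDP $\bar M$. This observation is standard (see Amortila et al., 2026).

**Notation.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\mathrm{tow}(j)\ge x$, and put $\iota=\log(2|\mathcal Z|AN)$.

**Pessimistic value iteration.** We use PEVI with cutoffs $\lambda_h\ge0$, where ordinary PEVI has $\lambda_h=0$. Set $\hat V(\bot)=0$. For $h=H,\dots,1$:

1. *Retain* a pair $(z,a)$ at step $h$ if its count $n(z,a)$ exceeds $\lambda_hN$.
2. For a retained pair, let $\tilde Q(z,a)$ be the sample mean of $r+\hat V(z')$ minus $b(z,a)=\sqrt{2\iota/n(z,a)}$. Clip it to $[0,1]$ to get $\hat Q(z,a)$. For other pairs, set $\hat Q=0$.
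3. Set $\hat V(z)=\max_a\hat Q(z,a)$. Let $\hat\pi$ be greedy, breaking ties toward actions seen at $z$.

## 4 Showing That No Small Summary Is Safe

Our lower bound applies to every algorithm that is correct when its input really comes from an MDP.

**Definition 1 (Consistency).** An algorithm is *consistent* if its expected suboptimality tends to zero as $N\to\infty$, in every finite MDP and for every behavior policy that covers an optimal policy.

Ordinary PEVI is consistent, as is any algorithm with a tabular suboptimality bound that vanishes with $N$ under single-policy coverage.

**Definition 2 (Safety).** A summary is *$\varepsilon$-safe* for $M$ if some consistent algorithm, run on it, satisfies
$$\limsup_{N\to\infty}\ \big(J(\pi)-\mathbb E J(\hat\pi)\big)\le\varepsilon$$
for every behavior policy and every covered policy $\pi$.

**Theorem 1 (Tower lower bound).** *For every $\varepsilon\in(0,1/2)$ there is an integer $t=O(\log(1/\varepsilon))$ such that, for every $H\ge t+2$, some three-action POMDP $M$ has the following property. For every summary with*
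$$|\mathcal Z|\le\mathrm{tow}(H-t),$$
*there is a behavior policy $\beta$ for which both statements below hold.*

*(a) Some policy $\pi^\circ$ has $J(\pi^\circ)\ge1-\varepsilon$ and $C^{\pi^\circ}\le1+\varepsilon$, but every consistent algorithm has*
$$\limsup_{N\to\infty}\mathbb EJ(\hat\pi)\le\varepsilon .$$

*(b) One can lower some rewards of $M$ by at most $\varepsilon$ so that (a) still holds and $\pi^\circ$ is optimal. In that environment, $C^*\le1+\varepsilon$.*

Part (b) concerns guarantees that, like the one of Hong et al., assume coverage of an optimal policy. The tower persists for them as soon as the summary must tolerate small reward errors. The tolerance may be as small as $2^{-cH}$, for a constant $c>0$, and the height is still at least $H/2$.

Optimal values in $M$ are easy to represent: $4H$ cells preserve $Q^*$ exactly. So the existence of a compact value-preserving summary, which is Assumption 5.1 of Hong et al., does not imply that a compact safe one exists.

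The observation space of $M$ is huge, as it must be, since the identity summary is safe. The theorem can also be read as a limit on compression. For infinitely many $B$, a horizon of $\log^*B+O(1)$ forces a safe summary to keep $B/\log_2^2B$ bits of a $B$-bit observation (Appendix A.2.5).

**Idea of the proof.** The state is a nested list. The agent may stop and collect a high reward, quit for a low reward, or move to a random entry of the list. Stopping at the first step pays slightly less than stopping later. The behavior policy almost always stops at once.

Suppose the summary is fine at step $h+1$ and coarse at step $h$. The behavior policy demonstrates stopping in a small random fraction of the fine cells, and quits in the others. A coarse cell contains so many lists that one of them leads almost entirely into that small fraction. The behavior policy demonstrates moving on mainly from this list. The summarized MDP then credits the whole cell with its good outcome, and the learner moves on to cells where it has seen only quitting.

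To prevent this, the summary must be exponentially finer at step $h$. That lets the behavior policy repeat the attack one step earlier. The main difficulty is that the cell of an entry may depend arbitrarily on the entire history, which we handle with a spread lemma. We also attack all steps at once, so the loss is nearly 1 regardless of $H$.

**A matching upper bound.** Clustering by the on-policy metric of Hong et al. is not safe in general. Consider a one-step problem with two equally likely observations that reward opposite actions. They are at on-policy distance zero under $\pi^*$, and merging them loses $1/2$. Comparing all actions, as Ferns et al. do, removes this problem.

**Theorem 2 (Bisimulation attains the tower).** *For every POMDP and $\varepsilon\in(0,1)$, there is an approximate bisimulation summary of size at most $\mathrm{tow}(H+\log^*(A/\varepsilon)+O(1))$ on which ordinary PEVI satisfies*
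$$J(\pi)-\mathbb EJ(\hat\pi)\le\varepsilon+7\sqrt{\frac{C^\pi_\Phi H|\mathcal Z|A\iota}{N}}$$
*for all $\beta$, $\pi$ and $N$.*

The construction is standard, and we include it to fix the height.

**Corollary.** *Fix $A\ge3$ and $\varepsilon\in(0,1)$. In the worst case over POMDPs of horizon $H$, the smallest $\varepsilon$-safe summary has size between $\mathrm{tow}(H-O(1))$ and $\mathrm{tow}(H+O(1))$.*

For the lower bound, apply Theorem 1 with accuracy $(1-\varepsilon)/3$ and let any extra actions terminate without reward.

## 5 Analyzing When the Tower Can Be Avoided

The proof of Theorem 1 uses two facts. A consistent learner eventually trusts every logged transition, and the summary is chosen before the behavior policy. Removing either one removes the tower.

### 5.1 Discarding Rare Transitions

Bisimulation records the distribution of the next cell under each action. We instead record a few samples from it. This summary describes a small fraction of histories badly, and a behavior policy can single those out. However, the resulting pairs are necessarily rare, so a fixed frequency cutoff removes them.

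**Theorem 3 (PEVI with a cutoff).** *For every POMDP, $C\ge1$ and $\varepsilon\in(0,1)$, there are a summary and cutoffs, independent of $\beta$ and $N$, with*
$$\log_2|\mathcal Z|\le1+(3kA)^H,\qquad k=O\!\left(\frac{H^2}{\varepsilon^2}\Big(H\log A+\log\frac C\varepsilon\Big)\right),$$
*such that the following holds. Whenever $C^\pi_\Phi\le C$ and $N\ge256\,CH|\mathcal Z|A\iota/\varepsilon^2$, PEVI with these cutoffs satisfies $J(\pi)-\mathbb EJ(\hat\pi)\le\varepsilon$.*

A count-based penalty fades as the dataset grows, while the cutoff does not. Theorems 1 and 3 show that this difference changes the required size by a non-elementary amount.

Two exponentials cannot be avoided. Call a policy on cells *supported* if it plays only logged actions in every cell that has one. With any cutoffs, PEVI outputs a supported policy with probability tending to one.

**Theorem 4 (Supported policies).** *For every $H\ge5$, some four-action POMDP has the following property. For every summary with $\log_2|\mathcal Z|<2^{H/2-3}-1$, there are a behavior policy and a policy $\pi$ with $C^\pi\le2$ such that every supported policy has return less than $J(\pi)-1/(128H)$. The behavior policy depends only on the current cell.*

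### 5.2 Fitting the Summary to the Behavior Policy

The next statement is Hutter's (2014) argument, applied to the logged part of the environment.

**Proposition 5.** *For every POMDP, behavior policy and $\varepsilon>0$, some summary with at most $H(2+2H^2/\varepsilon)^A$ cells has the following property. Every supported policy that is greedy for the optimal Q-function of $\bar M$ has return at least $J(\pi)-\varepsilon$ for all covered $\pi$.*

Each behavior policy therefore has a small adequate summary. The tower is the cost of serving all of them with the same one.

## 6 Discussion

For consistent learners, replacing bisimulation by any other property of the environment lowers the worst-case height of the tower by at most a constant. A large general improvement must change the learner or make the representation reflect which actions the data supports.

These are worst-case results, and particular environments may have small safe summaries. The misleading episodes in Theorem 1 are very rare, so the failure it exhibits may require very large datasets. The theorem concerns deterministic summaries and learners that see one-step summarized transitions.

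Two questions remain open. The first is the size needed when an exactly optimal policy is covered and the summary need not tolerate any reward error. The second is whether the factor $\log H$ in the top exponent of Theorem 3 can be removed.

## A Proofs

### A.1 Technical Lemmas

**Lemma A.1 (Spread lemma with repeated colors).** *Let $(Y,\nu)$ be a finite probability space, let $p,\gamma\in(0,1)$, and let $\ell\theta\le1$. For each color $c$ in a finite set, let $Y_c\subseteq Y$ satisfy $\nu(Y_c)\le\theta$. Let $F\subseteq Y^\ell$ have positive measure. Suppose each $x\in F$ has some of its coordinates colored, with $x_i\in Y_c$ whenever coordinate $i$ has color $c$.*

*Open each color independently with probability $p$, and close the rest. The probability that every $x\in F$ has more than $\gamma\ell$ coordinates of closed color is at most*
$$\frac{(4/p)^\ell(\ell\theta)^{\gamma\ell}}{\nu^\ell(F)}.$$

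*Proof.* We first make multiplicities agree across the family. Draw independent integers $k(c)\ge1$ with $\mathbb P(k(c)=j)=2^{-j}$. Let $F'$ consist of those $x\in F$ in which every color $c$ that occurs does so exactly $k(c)$ times. Each $x\in F$ belongs to $F'$ with probability at least $2^{-\ell}$. We can therefore fix $k$ so that $\nu^\ell(F')\ge2^{-\ell}\nu^\ell(F)$.

Let $T(x)$ be the set of colors occurring in $x$. For each color set $U$ that contains $T(x)$ for some $x\in F'$, fix one such element $x^U$. The union of the sets $Y_c$ over $c\in T(x^U)$ has measure at most $\ell\theta$. Let $B_U\subseteq Y^\ell$ consist of the points with more than $\gamma\ell$ coordinates in this union. A union bound over sets of coordinates gives $\nu^\ell(B_U)\le2^\ell(\ell\theta)^{\gamma\ell}$.

Let $G$ be the set of open colors, and call $G$ bad if the event in the lemma occurs. Independently draw $x$ from $\nu^\ell$ conditioned on $F'$, and put $U=G\cup T(x)$. Every closed color of $x^U$ occurs in $x$, with the same multiplicity. Hence, if $G$ is bad, then $x\in B_U$.

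For fixed $x$ and $U\supseteq T(x)$,
$$\mathbb P(G\cup T(x)=U)=p^{-|T(x)|}\,\mathbb P(G=U)\le p^{-\ell}\,\mathbb P(G=U).$$
It follows that
$$\mathbb P(G\text{ is bad})\le p^{-\ell}\sum_U\mathbb P(G=U)\frac{\nu^\ell(B_U)}{\nu^\ell(F')}\le\frac{(4/p)^\ell(\ell\theta)^{\gamma\ell}}{\nu^\ell(F)}.\qquad\blacksquare$$

For the second lemma, let $f$ be a function on cells with $f(\bot)=0$, and define
$$\mathbb Bf(\tau,a)=r(\tau,a)+\mathbb E[f(\Phi(\tau'))\mid\tau,a],\qquad\bar{\mathbb B}f(z,a)=\mathbb E_\mu[\mathbb Bf(\tau,a)\mid z,a].$$
Given the output of PEVI and any policy $\pi$, put
$$\mathrm{bias}(\pi)=\sum_{\tau,a:\ (\Phi(\tau),a)\text{ retained}}d^\pi(\tau,a)\,\big|\mathbb B\hat V(\tau,a)-\bar{\mathbb B}\hat V(\Phi(\tau),a)\big|.$$

**Lemma A.2 (PEVI on an arbitrary summary).** *If $C^\pi_\Phi\le C$, then*
$$J(\pi)-J(\hat\pi)\le\mathrm{bias}(\pi)+\mathrm{bias}(\hat\pi)+2CA\sum_h\lambda_h|\mathcal Z_h|+S,$$
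*where $S\ge0$ is a random variable with $\mathbb ES\le7\sqrt{CH|\mathcal Z|A\iota/N}$.*

*Proof.* The values $\hat V$ at step $h+1$ are independent of the step-$h$ data. Condition on them and on the counts, and apply Hoeffding's inequality. By a union bound, with probability at least $1-1/N$, every retained pair satisfies
$$\bar{\mathbb B}\hat V-2b\le\tilde Q\le\bar{\mathbb B}\hat V.$$
We work on this event and add the indicator of its complement to $S$.

*Pessimism guarantee.* We have $\hat Q\le\bar{\mathbb B}\hat V$ on retained pairs, and $\hat Q=0\le\mathbb B\hat V$ elsewhere. Telescoping along $\hat\pi$ gives
$$\mathbb E\hat V(z_1)-J(\hat\pi)=\sum_{\tau,a}d^{\hat\pi}(\tau,a)\big(\hat Q(\Phi(\tau),a)-\mathbb B\hat V(\tau,a)\big)\le\mathrm{bias}(\hat\pi),$$
where the expectation is over the initial cell $z_1$.

*Performance guarantee.* Let $g(\tau)=(V^\pi(\tau)-\hat V(\Phi(\tau)))_+$, so that $g(\tau)\le\mathbb E_{a\sim\pi}(Q^\pi-\hat Q)_+$. The integrand is at most 1. Since $Q^\pi\le1$, on a retained pair it is also at most
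$$(Q^\pi-\tilde Q)_+\le\mathbb E[g(\tau')\mid\tau,a]+|\mathbb B\hat V-\bar{\mathbb B}\hat V|+2b.$$
Let $\psi=\min(1,2b)$ on retained pairs and $\psi=1$ elsewhere. Unrolling gives
$$J(\pi)-\mathbb E\hat V(z_1)\le\mathrm{bias}(\pi)+\sum_{z,a}d^\pi(z,a)\psi(z,a).$$

Pairs with $\mu(z,a)<2\lambda_h$ contribute at most $2CA\sum_h\lambda_h|\mathcal Z_h|$. We put the other terms into $S$. For each of them with $\mu>0$, a Chernoff bound gives $n>N\mu/2$ except with probability $e^{-N\mu/8}\le2/\sqrt{N\mu}$. Hence $\mathbb E\psi\le6\sqrt{\iota/(N\mu)}$. Finally, by Cauchy–Schwarz,
$$\sum_{z,a}\frac{d^\pi}{\sqrt\mu}\le\sqrt C\sum_{z,a}\sqrt{d^\pi}\le\sqrt{CH|\mathcal Z|A}.$$
Adding the failure probability $1/N$ proves the bound on $\mathbb ES$. $\blacksquare$

When the cells are the states of an MDP, both biases vanish. Thus ordinary PEVI is consistent.

### A.2 Proof of Theorem 1

#### A.2.1 The Environment

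Set
$$p=\frac\varepsilon6,\qquad m=\Big\lceil\frac2p\log_2\frac{32}p\Big\rceil,\qquad t=\Big\lceil\log_2\frac{2m}{p^2}\Big\rceil,\qquad L=H-t\ge2.$$
Define list lengths by $\ell_{L-1}=2^m$ and $\ell_h=2^{\ell_{h+1}}$ for $h<L-1$.

Let $X_L$ be the set of functions $\{0,1\}^t\to\{0,1\}$. Under the measure $\nu_L$, their values are independent Bernoulli$(p)$ variables. For $h<L$, let $X_h=X_{h+1}^{\ell_h}$ and $\nu_h=\nu_{h+1}^{\ell_h}$.

The first state $x_1\sim\nu_1$ is observed. At steps $h\le L$, the actions are as follows.

- **Quit** pays $p$ and terminates.
- **Stop** terminates. It pays $1-p$ at step 1 and pays 1 at later steps.
- **Go** pays nothing. If $h<L$, a uniform index $i\in\{1,\dots,\ell_h\}$ is observed, and $x_{h+1}$ is the $i$-th entry of $x_h$. If $h=L$, a typing phase begins.

In steps $L+1,\dots,H$, observations are blank. The agent may type 0, type 1, or quit for reward $p$. Completing a word $w\in\{0,1\}^t$ pays $x_L(w)$.

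Let $\pi^\circ$ stop at step 1, so that $J(\pi^\circ)=1-p$.

Fix a summary with $|\mathcal Z|\le\mathrm{tow}(L)$. Since $\ell_{L-1}\ge\mathrm{tow}(3)$, we have $\ell_1\ge\mathrm{tow}(L+1)$, and therefore
$$|\mathcal Z|<\ell_1/2.\tag{1}$$

Put $\theta_L=4^{-m}$. For $h<L$, put $\theta_h=4^{-\ell_h}$ and $\gamma_h=p2^{h-L}$. Then
$$\theta_{h+1}=\ell_h^{-2},\qquad\sum_{h<L}\gamma_h<p,\qquad\ell_h^{\gamma_h}\ge32/p.\tag{2}$$
The last inequality holds at $h=L-1$ by the choice of $m$. When $h$ decreases by one, $\gamma_h$ halves and $\log\ell_h$ at least doubles.

#### A.2.2 Finding Misleading Histories

We define *active* histories from step 1 onward. All step-1 histories are active. For a cell $z$ at step $h\le L$ that contains an active history, let $X(z)\subseteq X_h$ be the set of current states of its active histories. Call $z$ *large* if $\nu_h(X(z))>\theta_h$, and *small* otherwise. The active histories at step $h+1$ are the go-successors of active histories in large cells. Cells with no active history play no role.

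Now open each small cell independently with probability $p$, and call the other small cells *closed*. Independently draw a uniform word $w\in\{0,1\}^t$. A *witness* for a large cell is an active history in it with the following property:

- If $h<L$, at most $\gamma_h\ell_h$ of its $\ell_h$ successors lie in closed cells.
- If $h=L$, its state satisfies $x_L(w)=1$.

**Claim.** *A large cell at step $h$ has no witness with probability at most $2^{-\ell_h}$ if $h<L$, and at most $p$ if $h=L$.*

*Proof.* Let $h<L$. For each $x\in X(z)$, fix an active history in $z$ with state $x$. Color coordinate $i$ by the cell $c$ of that history's $i$-th successor, provided $c$ is small. The successor is active, so the $i$-th entry of $x$ lies in $X(c)$, a set of measure at most $\theta_{h+1}$. Lemma A.1 with $F=X(z)$, together with (2), bounds the probability of having no witness by
$$(4/p)^{\ell_h}\,\ell_h^{-\gamma_h\ell_h}\,4^{\ell_h}\le2^{-\ell_h}.$$

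Let $h=L$, and let $s$ be the number of words on which every member of $X(z)$ vanishes. Then $(1-p)^s>4^{-m}$, so $s<2m/p\le p2^t$. The cell lacks a witness only if $w$ is one of these words. $\blacksquare$

Independently of these choices, draw $x_1$ and all the indices. Let $\tau_1,\dots,\tau_L$ be the histories obtained by always playing go. Let $E$ be the union of the following events.

| Event | Probability at most |
|---|---|
| The cell of $\tau_1$ is small | $\lvert\mathcal Z_1\rvert\theta_1\le2^{-\ell_1}\le p$ |
| Some active $\tau_h$ lies in a large cell with no witness | $p+\sum_{h<L}2^{-\ell_h}\le2p$ |
| The path meets a small cell, and the first such cell is open | $p$ |
| $x_L(w)=1$ | $p$ |

By averaging, we can fix the open cells and the word $w$ so that $\mathbb P(E)\le5p$, where the probability is now over the environment alone.

We extend activity to the typing phase by declaring that typing the next bit of $w$ at an active history leads to an active history.

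#### A.2.3 The Behavior Policy

Give each cell $z$ at most one *featured pair* $(\tau_z,a_z)$, as follows.

- In a large cell with a witness, take a witness and the action go.
- In an open cell, or a large cell with no witness, take any active history and the action stop.
- In a typing cell containing an active history with $x_L(w)=1$, take such a history and the next bit of $w$.

For an active history $\tau$, let $\beta_{\tau,a}$ be the following deterministic policy. It follows the actions of $\tau$ at proper prefixes of $\tau$, plays $a$ at $\tau$, and quits everywhere else.

For small $\xi>0$, form a mixture of these policies:

- For each featured pair at step $h$, give $\beta_{\tau_z,a_z}$ weight $\xi^h$.
- For each active $\tau$, give $\beta_{\tau,\mathrm{quit}}$ weight $\xi^{H+1}$.
- Give $\pi^\circ$ the remaining weight.

If $\mu$ is the occupancy of this mixture, the history-dependent policy $\beta(a\mid\tau)=\mu(\tau,a)/\sum_{a'}\mu(\tau,a')$ has the same occupancy. The weight of $\pi^\circ$ tends to one as $\xi\to0$, so $C^{\pi^\circ}\to1$.

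The set of logged pairs does not depend on $\xi$. Only active histories are visited. Every transition along an active history is logged, and so is quitting there. After step 1:

- A closed cell has only quit logged.
- A large cell with a witness has only go and quit logged.
- A typing cell has nothing logged except quit and the next bit of $w$.

Consider a featured pair at step $h$ whose action is go or a bit. Its own component has weight $\xi^h$ and reaches $\tau_z$ with a positive probability independent of $\xi$. Every other component that plays $a_z$ in $z$ has weight at most $\xi^{h+1}$. Hence, as $\xi\to0$, the reward and transition of $(z,a_z)$ in $\bar M$ converge to those of $(\tau_z,a_z)$.

We now bound the limiting optimal values of $\bar M$, working backward. A typing cell with a featured pair has value 1, because that pair either pays 1 or leads to another such cell. So every non-closed cell at step $L$ has value 1.

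At steps $2\le h<L$, cells that feature stop have value 1. At any step $h<L$, a witness enters a non-closed cell with probability at least $1-\gamma_h$. By induction, every large cell with a witness at step $h<L$ satisfies
$$\liminf_{\xi\to0}\bar Q^*(z,\mathrm{go})\ge\prod_{j=h}^{L-1}(1-\gamma_j)>1-p.$$

Fix $\xi$ so small that $C^{\pi^\circ}\le1+\varepsilon$ and go is the unique $\bar M$-optimal action in every step-1 cell with a witness.

#### A.2.4 The Return of a Consistent Algorithm

Run any policy $\hat\pi$ on cells in $M$, using the state and indices that define $E$. Say that it *deviates* if, at an active history, it plays an action that is suboptimal for the current cell in $\bar M$. Playing an unlogged action there is a deviation, since it has value 0 in $\bar M$ while quit has value $p$.

Suppose $E$ fails and there is no deviation. The policy plays go at step 1, and then plays go or quit in each large cell. If it reaches a small cell, that cell is closed and it quits. If it reaches the typing phase, it quits or types $w$, which pays zero. Its return is at most $p$ in every case. Therefore
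$$J(\hat\pi)\le6p+\mathbb P(\text{deviation}).\tag{3}$$

Let $\tau$ be an active history with cells $z_1,\dots,z_h$ and actions $a_1,\dots,a_{h-1}$, and let $a_h$ be any action. In $M$,
$$d^{\hat\pi}_M(\tau,a_h)\le\prod_{j\le h}\hat\pi(a_j\mid z_j).$$
Every transition along $\tau$ has positive probability in $\bar M$. So $d^{\hat\pi}_{\bar M}(z_h,a_h)$ is at least a positive constant times the same product.

The suboptimality of $\hat\pi$ in $\bar M$ is
$$\mathsf{SubOpt}_{\bar M}(\hat\pi)=\sum_{z,a}d^{\hat\pi}_{\bar M}(z,a)\big(\bar V^*(z)-\bar Q^*(z,a)\big).$$
There are finitely many histories and finitely many positive gaps. Hence
$$\mathbb P(\text{deviation})\le K\cdot\mathsf{SubOpt}_{\bar M}(\hat\pi)$$
for a finite constant $K$ that does not depend on $\hat\pi$ or $N$.

The learner's input is a dataset from $\bar M$. An optimal policy of $\bar M$ visits only logged pairs, so it is covered. Consistency gives $\mathbb E\,\mathsf{SubOpt}_{\bar M}(\hat\pi)\to0$. Together with (3) and $6p=\varepsilon$, this proves (a).

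#### A.2.5 Making the Covered Policy Optimal

At every unlogged history-action pair with reward 1, lower the reward to $1-2p$. The result is again a finite POMDP, with histories as its states. The data distribution is unchanged, no return increases, and $J(\pi^\circ)$ is unchanged. So (a) still holds.

Only featured pairs can now pay 1, and there are at most $|\mathcal Z|$ of them. By (1), fewer than half of the successors of any initial history can lead to one. Playing go at step 1 therefore has value less than
$$\tfrac12+\tfrac12(1-2p)=1-p.$$
Every optimal policy stops at once, which proves (b). $\blacksquare$

*Remark on compression.* Part (a) used the size of the summary only through $|\mathcal Z_1|\le2^{\ell_1}$. Let $B_h=\log_2|X_h|$. Since $2^t\le2^m$, backward induction gives $B_h\le\ell_h^2$ for $h<L$. For $L\ge3$, it follows that $B_1\le\ell_1\log_2^2\ell_1$. Thus $\ell_1\ge B_1/\log_2^2B_1$, while $H\le\log^*B_1+t$.

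### A.3 Proof of Theorem 2

Let $\alpha_h=\varepsilon2^{h-H}/12$ and $K_h=|\mathcal Z_h|$, with $K_{H+1}=0$. We build the cells backward. At step $h$, take an $\alpha_h$-net of the $\ell_1$ unit ball in $\mathbb R^{K_{h+1}}$ with at most $(3/\alpha_h)^{K_{h+1}}$ points. For each action, the cell of $\tau$ records $\lfloor r(\tau,a)/\alpha_h\rfloor$ and a net point nearest to the vector of next-cell probabilities.

For $[0,1]$-valued $f$, the quantity $\mathbb Bf(\cdot,a)$ varies by at most $3\alpha_h$ within a cell. Each bias in Lemma A.2 is therefore at most $3\sum_h\alpha_h\le\varepsilon/2$. This gives the performance bound.

To count cells, let $c_j=2A\log_2(36\cdot2^j/\varepsilon)$. Then
$$\log_2K_{H-j}\le c_j\max(1,K_{H-j+1}).$$
Put $j_0=\log^*(4c_0^2)$ and $T_j=\mathrm{tow}(j_0+j)$. Since $c_{j+1}\le2c_j$ and $T_{j+1}\ge4T_j$, we have $c_j\le\sqrt{T_j}/2$ for all $j$.

If $K_{H-j+1}\le\sqrt{T_j}$, then $K_{H-j}\le2^{T_j/2}=\sqrt{T_{j+1}}$. Induction and summation give $|\mathcal Z|\le2\sqrt{T_H}\le T_H$. Finally, $j_0\le\log^*(A/\varepsilon)+O(1)$. $\blacksquare$

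### A.4 Proof of Theorem 3

Set
$$\alpha=\frac\varepsilon{48H},\quad\lambda=\frac\varepsilon{8CH},\quad D=A^H,\quad\kappa=\frac{\alpha\lambda}{12AD},\quad k=\Big\lceil\alpha^{-2}\log\frac{4AD}\kappa\Big\rceil.$$
Let the weight $\omega(\tau)$ be the probability of observing $\tau$ when its actions are played. Every policy reaches $\tau$ with probability at most $\omega(\tau)$. The weights at each step sum to at most $D$.

**Construction.** Suppose step $h+1$ has $K$ cells, taking $K=1$ when $h=H$. Put $R=(K+1)^{2kA}$ and $u=D/R$. Each step-$h$ history of weight greater than $u$ gets its own cell, and there are at most $R$ of these. Call the other histories *light*.

For each light history, draw an independent *sketch*. For each action, the sketch holds the mean reward rounded down to a multiple of $\alpha$, and $k$ independent samples of the next cell or $\bot$. There are at most $((1/\alpha+1)(K+1)^k)^A\le R$ possible sketches.

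For $f:\mathcal Z_{h+1}\to[0,1]$, let $\tilde{\mathbb B}f(\tau,a)$ be the rounded reward plus the sample mean of $f$. Define
$$e_f(\tau)=\max_a\big(|\mathbb Bf(\tau,a)-\tilde{\mathbb B}f(\tau,a)|-2\alpha\big)_+\in[0,1].$$
We claim that the sketches can be fixed so that
$$\sum_{\tau\text{ light}}\omega(\tau)e_f(\tau)\le\kappa\qquad\text{for all }f.\tag{4}$$

For fixed $f$, Hoeffding's inequality bounds the mean of this sum by $2ADe^{-2k\alpha^2}\le\kappa/2$. Its terms are independent, and $\sum_{\tau\text{ light}}\omega(\tau)^2\le D^2/R$. A second application of Hoeffding's inequality shows that the sum exceeds $\kappa$ with probability at most $\exp(-\kappa^2R/(2D^2))$. This is less than $2^{-K}$, because $R\ge K4^k\ge16KD^2/\kappa^2$.

Some choice of sketches therefore works for all $\{0,1\}$-valued $f$. The sum is convex in $f$, which proves (4).

Divide the histories sharing a sketch into cells greedily, closing a cell once its weight reaches $u$. Each such cell has weight at most $2u$. There are at most $R$ completed cells and at most $R$ unfinished ones. Add unused labels so that $|\mathcal Z_h|=3R$, and set $\lambda_h=\lambda/(A|\mathcal Z_h|)$.

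Since $3R+1\le(K+1)^{3kA}$, induction gives $\log_2(|\mathcal Z_1|+1)\le(3kA)^H$. The sizes at least double at each backward step, so $|\mathcal Z|\le2|\mathcal Z_1|$.

**Performance.** The assumption on $N$ gives $\lambda_hN\ge32\iota$. A pair with $\mu(z,a)<\lambda_h/2$ is retained with probability at most $e^{-\lambda_hN/6}$. Thus, with probability at least $1-1/N$, every retained pair has $\mu(z,a)\ge\lambda_h/2$. We work on this event and take $f=\hat V$.

Histories that are not light have their own cells and contribute no bias. The histories in any other cell $z$ share a sketch, so for $\tau\in z$,
$$|\mathbb Bf(\tau,a)-\bar{\mathbb B}f(z,a)|\le4\alpha+e_f(\tau)+\mathbb E_\mu[e_f\mid z,a].$$
Sum this over retained pairs at step $h$, weighted by the occupancy of any policy. By (4), the second term contributes at most $\kappa\le\alpha$. Each such pair has occupancy at most $2u$ and data probability at least $\lambda_h/2$. By (4) again, the third term contributes at most
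$$\frac{2u}{\lambda_h/2}\,\kappa=\frac{12AD}\lambda\,\kappa=\alpha.$$

Each bias is therefore at most $6H\alpha=\varepsilon/8$. The cutoff term in Lemma A.2 equals $2CH\lambda=\varepsilon/4$. Including the failure probability,
$$J(\pi)-\mathbb EJ(\hat\pi)\le\frac\varepsilon2+8\sqrt{\frac{CH|\mathcal Z|A\iota}N}\le\varepsilon.\qquad\blacksquare$$

### A.5 Proof of Theorem 4

**The environment.** Let $L=\lfloor(H-3)/2\rfloor$. The first observation is a complete binary tree with $B=2^{L-1}$ leaves, labeled independently and uniformly from $\mathbb F_2^{L+3}$. The agent starts at the root.

At steps $h\le L$, the actions quit, settle and stop terminate with rewards $0$, $3/4$ and $1$. At $h<L$, go moves to a uniformly random child, which is observed. At a leaf with label $y$, go starts a phase in which the agent types a word $w\in\mathbb F_2^{L+3}$ and receives $\langle w,y\rangle\in\{0,1\}$. During typing, the other two actions terminate without reward.

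Fix a summary. Let $\tau_h$ be the history obtained by always playing go, and let $z_h$ be its cell. For $h<L$, let $T(\tau_h)$ be the set of cells of its two successors. Let $T(\tau_L)$ be the label of the leaf. Draw $\tau_h'$ as a conditionally independent copy of $\tau_h$ given $z_h$, and put
$$\delta_h=\mathbb P\big(T(\tau_h)\ne T(\tau_h')\big).$$

**Some $\delta_h$ exceeds $1/(4L)$.** Suppose not. Let $T_z$ be a most likely value of $T$ in cell $z$. Then $\mathbb P(T(\tau_h)\ne T_{z_h})\le\delta_h$.

Define sets of labels by $Y(z)=\{T_z\}$ at step $L$, and by $Y(z)=\bigcup_{c\in T_z}Y(c)$ at earlier steps. A step-1 cell has $|Y(z)|\le B$, which is $1/16$ of all labels.

With probability at least $3/4$, we have $T(\tau_h)=T_{z_h}$ at every step, and then the label reached lies in $Y(z_1)$. By Markov's inequality, with probability at least $1/2$ over the tree, at least half of its leaves have labels in $Y(z_1)$.

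For a fixed cell $z$, the probability that at least half of the leaves have labels in $Y(z)$ is at most $2^B16^{-B/2}=2^{-B}$. Hence $|\mathcal Z_1|\ge2^{B-1}$. Since $B\ge2^{H/2-3}$, this contradicts the assumed size.

**The behavior policy.** Take $h$ with $\delta_h>1/(4L)$. The behavior policy plays go before step $h$, and chooses uniformly between go and settle at step $h$. Its later actions are fixed by a random choice.

- If $h<L$, draw a uniform subset $G\subseteq\mathcal Z_{h+1}$. The policy stops in cells of $G$ and quits in the others. Put $I(\tau)=\mathbf 1\{T(\tau)\subseteq G\}$.
- If $h=L$, draw a uniform word $w$. The policy types $w$. Put $I(\tau)=\langle w,T(\tau)\rangle$.

In either case, $T(\tau)\ne T(\tau')$ implies $I(\tau)\ne I(\tau')$ with probability at least $1/8$. Fix $G$ or $w$ so that $\mathbb P(I(\tau_h)\ne I(\tau_h'))\ge\delta_h/8$.

A supported policy has a choice only at step $h$. There, go is worth 1 if $I=1$ and at most $1/2$ otherwise. Let $\pi$ play go when $I=1$, settle when $I=0$, and follow the behavior policy at other steps. Then $C^\pi=2$, and each disagreement with $\pi$ costs at least $1/4$.

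With $q=\mathbb P(I=1\mid z_h)$, every supported policy therefore loses at least
$$\tfrac14\,\mathbb E\min(q,1-q)\ge\tfrac18\,\mathbb P\big(I(\tau_h)\ne I(\tau_h')\big)\ge\frac{\delta_h}{64}>\frac1{128H}.\qquad\blacksquare$$

### A.6 Proof of Proposition 5

Let $Q^\dagger$ be the optimal Q-function of $M$ when only logged history-action pairs are allowed. No covered policy has return above the optimum of this restricted problem.

Put $\alpha=\varepsilon/(2H^2)$. Let the cell of $\tau$ record its step and, for each action, either that $(\tau,a)$ is unlogged or the integer $\lfloor Q^\dagger(\tau,a)/\alpha\rfloor$. There are at most $H(2+1/\alpha)^A$ cells. An action is logged in a cell exactly when it is logged at every history in that cell.

Backward induction gives
$$|\bar Q^*(\Phi(\tau),a)-Q^\dagger(\tau,a)|\le(H-h+1)\alpha$$
for every logged pair at step $h$, since averaging within a cell adds at most $\alpha$ to the error.

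A supported greedy policy thus stays on logged history-action pairs. At each step, it chooses an action within $2H\alpha$ of the best under $Q^\dagger$. Its total loss is at most $2H^2\alpha=\varepsilon$. $\blacksquare$
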